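\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\bf 1}}

\title{\large\textsf{\textbf{Runaway leaders and trend risk under minimum reversion}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the minimum reversion model of Kleinow and Vellekoop, populations that imitate the best performer share a common trend. We ask how likely it is that this trend stays steeper than expected for a long time, and how that happens. If the reversion parameter is at most $2/3$, two scenarios determine the large deviation rate: a persistent common shock, and a single population that runs away from the others. The error is uniform in the number of populations, and the value $2/3$ is sharp.

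For many identical independent populations we find the whole limiting rate function, for every reversion parameter. Up to the threshold $2/3$, a group that moderately outperforms its expected trend does not speed up evenly. It alternates between its usual speed and long spells at twice that speed, each led by one population.
\end{abstract}

\section{Introduction}

Co-integration guarantees that the components of a multivariate time series stay together, but it says little about where they go together. For long term projections this second issue is the main source of risk. A pension fund, for example, is exposed to the possibility that mortality improves faster than expected for decades and in all countries at once.

In the model of \citet{KV}, every population is pulled towards the one with the lowest current value, with a strength $\lambda$. These authors prove co-integration, compute the extra drift that imitation creates for two populations, and observe in simulations that it stabilizes projections. We ask whether this stabilization extends to rare events. How likely is a common trend that remains much steeper than expected, and which populations are responsible for it?

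The answer is easiest to state for $C$ independent populations with unit volatility and no drift of their own. Their expected rate of improvement $v$ grows like $\sqrt{\log C}$, while the long run variance of the trend tends to zero. If $\lambda\le 2/3$, the probability of an average improvement of at least $xv$ per period decays exponentially in the horizon, at a rate which for large $C$ is asymptotic to $v^2J(x)$, where
\begin{equation}\label{eq:J}
J(x)=2(x-1)\quad (1\le x\le 2),\qquad\qquad J(x)=x^2/2\quad (x\ge2).
\end{equation}
Beyond twice its expected speed, the group therefore has, to leading order, the tail exponent of one population that learns from nobody. For $1<x<2$ it reaches the average $xv$ by spending a fraction $x-1$ of the time at speed $2v$ behind an isolated leader, and the remaining time at speed $v$. The factor two does not depend on $\lambda$. Above $\lambda=2/3$ formula \eqref{eq:J} fails, and we determine what replaces it. Our main result, Proposition \ref{prop:main}, extends \eqref{eq:J} to bounds that hold for every $C$ and for arbitrary drifts, volatilities and factor loadings.

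Several lines of work are related. Large deviation rates for Markov processes can be expressed through principal eigenvalues \citep{DV}, but here the eigenvalue problem has dimension $C+1$. \citet{MS} and \citet{BKM} study the typical decorrelation and reshuffling of leaders among many independent processes. \citet{NT} and \citet{Smith} find anomalous scaling and a first order transition for time averages of powers of one Ornstein--Uhlenbeck process. Closest in spirit is \citet{DS}, who show that fast fronts in branching Brownian motion with selection have nearly the same rate function as without selection, by following one fast particle. Their model has no counterpart of the linear piece in \eqref{eq:J}. We know of no earlier results on the tails of the trend under minimum reversion.

Our proofs use the transfer operator method of \citet{Kac} and the device of \citet{LR} of bounding a maximum by a sum of exceedances. The new ingredient is an estimate for the exceedances of one population, Lemma \ref{lem:exc}, which can be summed over any number of populations and is uniform as $\lambda\to0$.

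Section \ref{sec:model} contains the model and the main results. Section \ref{sec:fit} adds the autoregressive term that was fitted to mortality data, and Section \ref{sec:end} lists what remains open.

\section{Large Deviations of the Common Trend}\label{sec:model}

\subsection{Specification}

Let $c\in\{1,\dots,C\}$ with $C\ge2$, and let $m_t=\min_c\kappa_{t,c}$. The model is
\begin{equation}\label{eq:model}
\kappa_{t+1,c}-\kappa_{t,c}=\mu_c+\zeta(\kappa_{t,c}-\kappa_{t-1,c})+\sigma_cZ_{t+1,c}+\lambda(m_t-\kappa_{t,c}),
\end{equation}
where $Z_{t,c}=\rho_cW_{t,0}+\sqrt{1-\rho_c^2}\,W_{t,c}$ and the $W_{t,j}$, $t\in\mathbb Z$, $0\le j\le C$, are independent standard Gaussian variables. We assume $\sigma_c>0$, $|\rho_c|<1$ and $0<\lambda<1$, and we take $\zeta=0$ until Section \ref{sec:fit}. Put
\[
r=1-\lambda,\qquad \gamma=\frac{\lambda}{2-\lambda}=\frac{1-r}{1+r},\qquad s=\sqrt\gamma\,\max_c\sigma_c .
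\]
The condition $\lambda\le2/3$ is equivalent to $\gamma\le1/2$, and to $r\ge1/3$.

The processes $U_{t,j}=-\sqrt{1-r^2}\sum_{l\ge0}r^lW_{t-l,j}$ are independent stationary AR(1) processes with standard Gaussian marginals. Define
\begin{equation}\label{eq:Y}
Y_{t,c}=-\mu_c+\sqrt\gamma\,\sigma_c\Big(\rho_cU_{t,0}+\sqrt{1-\rho_c^2}\,U_{t,c}\Big),\qquad F_t=\max_cY_{t,c},\qquad S_T=\sum_{t=0}^{T-1}F_t .
\end{equation}
Since $Y_{t+1,c}=rY_{t,c}-\lambda(\mu_c+\sigma_cZ_{t+1,c})$, substitution shows that
\[
\kappa_{t,c}=-S_t-Y_{t,c}/\lambda
\]
solves \eqref{eq:model}. So $-S_t$ is the common trend, $F_t$ is its current rate of improvement, and the leader is the population with the largest $Y_{t,c}$. The expected rate is $v=\E F_0$.

One step of \eqref{eq:model} does not increase the maximum norm distance between two solutions. For any fixed starting value, $\kappa_{0,c}-\kappa_{T,c}-S_T$ therefore has exponential moments of all orders that are bounded in $T$. The large deviation rates that we derive for $S_T$ thus apply to the improvement of every single population.

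\subsection{Excursions of a single population}

Let $U_t$ consist of $d$ of the processes $U_{t,j}$, and let $\nu$ be its standard Gaussian law. Its transition operator $P$ is self-adjoint on $L^2(\nu)$ and multiplies Hermite polynomials of degree $j$ by $r^j$. For functions $H\ge0$ and $V$, acting by multiplication, put
\[
N_r(H)=\|H^{1/2}P^{1/2}\|^2=\|P^{1/2}HP^{1/2}\|=\|H^{1/2}PH^{1/2}\|,\qquad L_r(V)=\log N_r(e^V).
\]
All kernels are non-negative, so $N_r$ is increasing and unbounded $H$ are handled by monotone convergence. We write $\nu(H)=\int H\,d\nu$, and $\bar\Phi$ for the standard Gaussian tail function. The first lemma collects standard facts.

\begin{lemma}\label{lem:op}
\begin{itemize}
\item[(a)] $\log\nu(e^V)\le L_r(V)\le\gamma\log\nu(e^{V/\gamma})$.
\item[(b)] If $d=1$, then $N_r(H)\le r^{-1/2}\sup_uH(u)e^{-\gamma u^2/2}$.
\item[(c)] $\log\E\exp\sum_{t=0}^{T-1}V_t(U_t)\le\sum_{t=0}^{T-1}L_r(V_t)$.
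\item[(d)] If $V$ is Lipschitz, then $T^{-1}\log\E\exp\sum_{t=0}^{T-1}V(U_t)\to L_r(V)$. The function $\theta\mapsto L_r(\theta V)$ is convex and differentiable, and $L_r(V)\le n^{-1}L_{r^n}(nV)$ for every integer $n\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
For the lower bound in (a), test on the constant function. The upper bound follows from H\"older's inequality and the inequality $\|P^{1/2}f\|_{1+1/r}\le\|f\|_2$ of \citet{Nelson}.

Multiplication by the square root of the Gaussian density maps $L^2(\nu)$ isometrically onto $L^2(\mathbb R)$, and turns $P$ into the operator with kernel
\[
e^{-\gamma u^2/4}\ \frac{1}{\sqrt{2\pi(1-r^2)}}\exp\Big\{-\frac{r(u-u')^2}{2(1-r^2)}\Big\}\ e^{-\gamma u'^2/4}.
\]
The middle factor is a convolution kernel of mass $r^{-1/2}$, which gives (b). With $K_t=P^{1/2}e^{V_t}P^{1/2}$, the expectation in (c) equals $\langle1,K_0\cdots K_{T-1}1\rangle$, which gives (c).

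For (d), the operator $e^{V/2}P^{1/4}$ is bounded by (a) and $P^{1/4}$ is compact. So $K=P^{1/2}e^VP^{1/2}$ is compact and positive semidefinite, with a strictly positive kernel. Its norm is then a simple eigenvalue with a positive unit eigenfunction $f$ \citep[Theorem XIII.43]{RS}, and $\langle1,f\rangle^2\|K\|^T\le\langle1,K^T1\rangle\le\|K\|^T$. This proves the limit, and hence convexity. The power series of $P^{1/2}e^{\theta V}P^{1/2}$ converges in norm by (a), so the simple eigenvalue is analytic in $\theta$ \citep[Theorem XII.8]{RS}. The last claim is H\"older's inequality, applied to the $n$ residue classes of $t$ modulo $n$.
\end{proof}

The next lemma shows that a reward for exceeding a high level has almost no effect, as long as its slope is at most $2\gamma$ times that level. This is the source of the factor two in \eqref{eq:J}.

\begin{lemma}\label{lem:exc}
Let $d=1$.
\begin{itemize}
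\item[(a)] If $H\ge0$ and $N_r(H)\le(1-r)/2$, then $N_r(1+H)\le1+2\nu(H)$.
\item[(b)] If $\gamma\le1/2$, $z\ge1$ and $0<\vartheta\le2\gamma z$, then $L_r\big(\vartheta(u-z-6)^+\big)\le\vartheta\,\bar\Phi(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f=\bar f+f_0$, where $\bar f=\nu(f)$. Part (a) follows from
\[
\langle f,Pf\rangle+\|H^{1/2}P^{1/2}f\|^2\le\bar f^2+r\|f_0\|^2+2\nu(H)\bar f^2+2N_r(H)\|f_0\|^2 .
\]

By convexity it suffices to prove (b) for $\vartheta=2\gamma z$. We observe the process every $n$ steps, where $n=\max\{1,\lfloor1/(2\gamma\sqrt z)\rfloor\}$. Then $p=n\gamma$ satisfies $1/(4\sqrt z)\le p\le1/2$. For $\gamma_n=(1-r^n)/(1+r^n)=\tanh(n\,{\rm artanh}\,\gamma)$ we have
\[
p/(1+p^2/3)\le\tanh p\le\gamma_n\le p .
\]
Hence $r^n\ge1/3$ and $(1-r^n)/2=\gamma_n/(1+\gamma_n)\ge8p/13$. Either $n=1$ and $\gamma_n=p$, or $p^2\le1/(4z)$. In both cases $zp/\gamma_n\le z+1/12$.

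Let $H=\exp\{2pz(u-z-6)^+\}-1$, so that $H\le\exp\{2pz(u-z-6)\}$. Lemma \ref{lem:op}(b) gives
\[
N_{r^n}(H)\le\sqrt3\,\exp\{2pz(zp/\gamma_n-z-6)\}\le\sqrt3\,e^{-11pz}.
\]
We claim that $11pz\ge\log(3/p)$. If $p\ge1/4$, this holds because $11/4>\log12$. If $p\le1/4$, it holds because $11p^2z\ge11/16>\frac14\log12\ge p\log(3/p)$. So $N_{r^n}(H)\le p/\sqrt3<8p/13$, and (a) applies with $r^n$ in place of $r$. By Lemma \ref{lem:op}(d), the quantity to be estimated is at most $2\nu(H)/n$. Finally, $2p\le1$ and $\bar\Phi(z+y)\le\bar\Phi(z)e^{-zy-y^2/2}$ for $y\ge0$, so
\[
\nu(H)=2pz\int_0^\infty e^{2pzy}\,\bar\Phi(z+6+y)\,dy\le2pz\,\bar\Phi(z)\int_6^\infty e^{-y^2/2}dy\le pz\,\bar\Phi(z).\qedhere
\]
\end{proof}

\subsection{The tail for any number of populations}

By Lemma \ref{lem:op}(d), the limit $\Lambda(\theta)=\lim_TT^{-1}\log\E e^{\theta S_T}$ is finite and differentiable on $\mathbb R$. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ} then shows that $S_T/T$ satisfies a large deviation principle with rate function $I(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}$.

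There are two obvious ways to produce a steep trend. The common factor $W_{t,0}$ can have a persistent mean $-w$. This costs $w^2/2$ per period in relative entropy, and gives the rate of improvement
\[
v(w)=\E\max_c\,(Y_{0,c}+\sigma_c\rho_cw).
\]
Alternatively, one population can improve at rate $x\ge v$ through its own shocks, at cost $(x+\mu_c)^2/(2\sigma_c^2)$, while the others follow. Dividing the time between such scenarios gives the convex envelope of their costs, which is $I_0(x)=\sup_{\theta\ge0}\{\theta x-\Lambda_0(\theta)\}$ with
\[
\Lambda_0(\theta)=\max\Big\{\sup_{w\in\mathbb R}\big(\theta v(w)-w^2/2\big),\ \max_c\big(-\theta\mu_c+\theta^2\sigma_c^2/2\big)\Big\}.
\]
The number of possible successions of leaders is $C^T$, so one might expect cheaper scenarios to appear as $C$ grows. Up to a shift of $8s$ in the speed, there are none.

\begin{proposition}\label{prop:main}
Let $\lambda\le2/3$. For every $C$ and all $\mu_c$, $\sigma_c$ and $\rho_c$,
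\begin{equation}\label{eq:main}
\Lambda_0(\theta)\le\Lambda(\theta)\le\Lambda_0(\theta)+8s\theta\qquad(\theta\ge0).
\end{equation}
Consequently, for all $x\ge v$,
\[
I_0(x-8s)\ \le\ I(x)=-\lim_{T\to\infty}\frac1T\log\PP(S_T\ge xT)\ \le\ I_0(x),
\]
and $\PP(S_T\ge xT)\le e^{-TI_0(x-8s)}$ for every $T$.
\end{proposition}

\begin{proof}
Fix $\theta>0$. We have $S_T\ge\sum_{t<T}Y_{t,c}$, which is Gaussian with mean $-T\mu_c$ and variance $T\sigma_c^2+O(1)$. Next, give $W_{1,0},\dots,W_{T,0}$ the mean $-w$. This change of measure has relative entropy $Tw^2/2$ and adds $\sigma_c\rho_cw(1-r^t)$ to $Y_{t,c}$, so Jensen's inequality gives
\[
\log\E e^{\theta S_T}\ge\theta\sum_{t<T}v\big(w(1-r^t)\big)-Tw^2/2 .
\]
These two observations prove the lower bound in \eqref{eq:main}.

For the upper bound, recall that an $s$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\log\E e^{\alpha(X-\E X)}\le\alpha^2s^2/2$, and hence ${\rm Var}\,X\le s^2$ \citep[Theorem 5.5]{BLM}. Applied to $F_0$, together with Lemma \ref{lem:op}(a), this gives $\Lambda(\theta)\le\theta v+\theta^2s^2/(2\gamma)$. That is enough if $\theta s<4\gamma$, so assume $\theta s\ge4\gamma$.

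Write $Y_{t,c}=a_c(w_t)+s_cU_{t,c}$, where
\[
w_t=\sqrt\gamma\,U_{t,0},\qquad a_c(w)=-\mu_c+\sigma_c\rho_cw,\qquad s_c=\sigma_c\sqrt{\gamma(1-\rho_c^2)}\le s .
\]
We use thresholds that move with the common factor:
\[
b(w)=\frac{\Lambda_0(\theta)+w^2/2}{\theta},\qquad z_c(w)=\frac{b(w)+s-a_c(w)}{s_c}.
\]
Each of the two terms in $\Lambda_0$ gives one property of these thresholds.

First, $b(w)\ge v(w)\ge\E\max_c(a_c(w)+s_cU_{0,c})$, by Jensen's inequality in $U_{0,0}$. This last maximum has variance at most $s^2$, so by Cantelli's inequality it exceeds $b(w)+s$ with probability at most $1/2$. Independence gives $\prod_c(1-\bar\Phi(z_c(w)))\ge1/2$, and therefore
\begin{equation}\label{eq:sum}
\sum_c\bar\Phi(z_c(w))\le\log2 .
\end{equation}
Second, $\theta b(w)\ge-\theta\mu_c+\theta^2\sigma_c^2/2+w^2/2\ge\theta a_c(w)+\theta^2s_c^2/(2\gamma)$. Thus $z_c(w)\ge1+\theta s_c/(2\gamma)$, and Lemma \ref{lem:exc}(b) applies with $z=z_c(w)$ and $\vartheta=\theta s_c$.

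Since $Y_{t,c}=b(w_t)+s+s_c(U_{t,c}-z_c(w_t))$, we have
\[
F_t\le b(w_t)+7s+\sum_cs_c\big(U_{t,c}-z_c(w_t)-6\big)^+ .
\]
Given the path $(w_t)$, the terms for different $c$ are independent. Lemma \ref{lem:op}(c), Lemma \ref{lem:exc}(b) and \eqref{eq:sum} give
\[
\log\E\big[e^{\theta S_T}\mid(w_t)\big]\le T\Lambda_0(\theta)+(7+\log2)\theta sT+\sum_{t<T}\gamma U_{t,0}^2/2 .
\]
By Lemma \ref{lem:op}(b) and (c), the exponential of the last sum has expectation at most $r^{-T/2}$. Now $\frac12\log(1/r)={\rm artanh}\,\gamma\le1.1\gamma\le0.275\,\theta s$, and $7+\log2+0.275<8$. This proves \eqref{eq:main}.

For $x\ge v$ only $\theta\ge0$ matters in the definition of $I$, because $\Lambda(\theta)\ge\theta v$. So \eqref{eq:main} gives the bounds on $I$. In particular $I$ is finite, hence continuous and non-decreasing, on $[v,\infty)$, and the large deviation principle gives the stated limit. The bound for fixed $T$ follows from Markov's inequality, since $\E e^{\theta S_T}\le e^{T\Lambda(\theta)}$ by Lemma \ref{lem:op}(c).
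\end{proof}

The factor structure of the noise is essential. Suppose instead that $\mu_c=0$, $\sigma_c=1$ and that the $Z_{t,c}$ are the projections of a standard Gaussian vector in $\mathbb R^d$ on unit vectors which become dense in the sphere. In the limit $F_t=\sqrt\gamma\,|U_t|$. Lemma \ref{lem:op}(a), the central limit theorem and Fatou's lemma give $\Lambda(\theta)\ge\theta\sqrt{\gamma d}+\gamma\theta^2/4-o(1)$ as $d\to\infty$. A constant shift $w\in\mathbb R^d$ of the noise yields at most $\theta\sqrt{\gamma d+|w|^2}-|w|^2/2\le\theta\sqrt{\gamma d}$ once $\gamma d\ge\theta^2$. The gap $\gamma\theta^2/4$ is not bounded by any multiple of $s\theta$.

\subsection{An analysis of identical populations}

In this subsection $\mu_c=\rho_c=0$ and $\sigma_c=1$. A common drift, volatility and loading would only rescale $S_T$ and add an independent Gaussian term. We have $v=\sqrt\gamma\,e_C$, where $e_C=\E\max_cU_{0,c}\sim\sqrt{2\log C}$, so that
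\begin{equation}\label{eq:logC}
\log C\sim v^2/(2\gamma).
\end{equation}
The correlation of $F_0$ and $F_l$ is at most $r^{|l|}$. Hence ${\rm Var}(S_T)/T\le{\rm Var}(\max_cU_{0,c})$, which tends to zero as $C\to\infty$. The upper tail is far heavier than this variance suggests.

\begin{proposition}\label{prop:limit}
Fix $\lambda\in(0,1)$. Let $(x_-,x_+)=(1,2)$ if $\lambda\le2/3$, and $(x_-,x_+)=(\gamma,1)/\sqrt{\gamma(1-\gamma)}$ otherwise. As $C\to\infty$,
\[
\frac{I(xv)}{v^2}\ \longrightarrow\ J(x)=
\begin{cases}
\infty,&x<1,\\
(x^2-1)/(2\gamma),&1\le x\le x_-,\\
x_+x-x_+^2/2,&x_-\le x\le x_+,\\
x^2/2,&x\ge x_+ .
\end{cases}
\]
For each $x$ the convergence is uniform in $\lambda\in(0,2/3]$. If $\lambda>2/3$, then \eqref{eq:main} fails for large $C$, whichever constant replaces $8$.
\end{proposition}

\begin{proof}
Let $x\ge1$ and $\lambda\le2/3$. Here $\Lambda_0(\theta)=\max\{\theta v,\theta^2/2\}$ and $s/v=1/e_C$, so Proposition \ref{prop:main} reads
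\begin{equation}\label{eq:sandwich}
J\big(\max\{1,x-8/e_C\}\big)\le I(xv)/v^2\le J(x).
\end{equation}

Now let $x\ge1$ and $\lambda>2/3$. For $\alpha>0$ put
\[
h(\alpha)=\sup_{y\ge1}\{\alpha y-(y^2-1)/(2\gamma)\},\qquad\psi(\alpha)=\max\{h(\alpha),\alpha^2/2\}.
\]
We show that $\Lambda(\alpha v)/v^2\to\psi(\alpha)$. By Lemma \ref{lem:op}(a), $\Lambda(\alpha v)\ge\alpha yv^2+\log\PP(F_0>yv)$. For $y>1$ the logarithm is $-v^2(y^2-1)/(2\gamma)+o(v^2)$, by \eqref{eq:logC}. Together with $\Lambda(\theta)\ge\theta^2/2$, which holds for every $\lambda$, this gives the lower bound.

For the upper bound take $\beta>\psi(\alpha)/\alpha\ge1$ and $H=\exp\{\alpha v(\sqrt\gamma u-\beta v)^+\}-1$. Lemma \ref{lem:op}(b) and Laplace's method give
\[
N_r(H)\le r^{-1/2}e^{v^2(\alpha^2/2-\alpha\beta)}\to0,\qquad C\nu(H)\le e^{v^2(h(\alpha)-\alpha\beta+o(1))}\to0 .
\]
Since $F_t\le\beta v+\sum_c(Y_{t,c}-\beta v)^+$, Lemma \ref{lem:exc}(a) yields $\Lambda(\alpha v)\le\alpha\beta v^2+2C\nu(H)$ for large $C$, as required.

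The functions $\alpha\mapsto\Lambda(\alpha v)/v^2$ are increasing on $[0,\infty)$ and have a continuous limit, so they converge uniformly on bounded intervals. They are at least $\alpha^2/2$, so only $\alpha\le2x$ matters in their Legendre transforms, which therefore converge as well. The function $\psi$ equals $\alpha$, $\gamma\alpha^2/2+1/(2\gamma)$ and $\alpha^2/2$ on the intervals separated by $1/\gamma$ and $x_+$, and its transform is $J$. Moreover $\psi(2)>2$. So $\Lambda(2v)-\Lambda_0(2v)$ is of order $v^2$, while $sv=o(v^2)$. This proves the last claim.

Finally let $x<1$ and $M=\max_cU_{0,c}$. Lemma \ref{lem:op}(a) gives $\Lambda(-\alpha v)/v^2\le e_C^{-2}\log\E e^{-\alpha e_CM}$, a bound that does not involve $\lambda$. For $0<y<1$, the Cauchy--Schwarz inequality and $M\ge U_{0,1}$ give
\[
\E e^{-\alpha e_CM}\le e^{-\alpha ye_C^2}+\exp\{\alpha^2e_C^2-C\bar\Phi(ye_C)/2\}.
\]
The second term is negligible, because $C\bar\Phi(ye_C)=C^{1-y^2+o(1)}$. Hence $\liminf I(xv)/v^2\ge\alpha(y-x)$. Take $y>x$ and let $\alpha\to\infty$.
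\end{proof}

The linear piece of $J$ shows that mixing the speeds $v$ and $2v$ is a cheapest way to reach an intermediate speed. We now show that the conditioned process really behaves in this way. Fix $\varepsilon\in(0,1/4)$ and an integer $k\ge1$. Call a time $t$ \emph{ordinary} if $|F_t-v|\le\varepsilon v$. Call it a \emph{runaway time} if there is a single population $c$ such that
\[
|Y_{j,c}-2v|\le\varepsilon v\quad\mbox{and}\quad\max_{c'\ne c}Y_{j,c'}\le(1+\varepsilon)v\qquad\mbox{for all }j=t,\dots,t+k .
\]
Throughout such a spell, $\kappa_{j,c}$ lies at least $(1-2\varepsilon)v/\lambda$ below all other components.

\begin{proposition}\label{prop:paths}
Fix $\lambda\le2/3$, $1<x\le2$, $\delta>0$, $\varepsilon$ and $k$. For all sufficiently large $C$ the following holds. Conditionally on $S_T\ge xvT$, with probability tending to one as $T\to\infty$, the fractions of ordinary and runaway times in $\{0,\dots,T-1\}$ are within $\delta$ of $2-x$ and $x-1$ respectively.
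\end{proposition}

\begin{proof}
The two sets of times are disjoint and grow with $\varepsilon$, so it suffices to treat small $\varepsilon$. Put $y_{t,c}=Y_{t,c}/v$ and $g(y)=\min\{(y-1)^2,(y-2)^2\}$. For $\tau\in(0,1/4)$ define
\begin{align*}
B_T&=\sum_{t<T}\sum_c\Big(g(y_{t,c})\one_{y_{t,c}>1+\tau}+\one_{y_{t,c}\ge7/4,\ y_{t+1,c}\le1+\tau}\Big),\\
Q_T&=2\sum_{t<T}\sum_c(y_{t,c}-1-\tau)^++B_T/8 .
\end{align*}
Thus $B_T$ records speeds other than $v$ and $2v$, and abrupt ends of fast spells.

\emph{Step 1: an exponential moment of $Q_T$.} With $y=\sqrt\gamma\,u/v$, let
\[
H=\exp\big\{v^2\big(2(y-1-\tau)+g(y)/8\big)\big\}\one_{y>1+\tau},\qquad\hat H=H\exp\{\tfrac14v^2\one_{y\ge7/4}\}.
\]
We have $2(y-1)-y^2/2=-(y-2)^2/2$ and $\gamma_2=2\gamma/(1+\gamma^2)\ge8\gamma/5$. Lemma \ref{lem:op}(b) therefore shows that $N_r(H)$ and $N_{r^2}(\hat H)$ are at most $r^{-1}e^{-2\tau v^2}$. For $y\ge1$, the condition $\gamma\le1/2$ also gives
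\[
2(y-1)+g(y)/8+\tfrac14\one_{y\ge7/4}-(y^2-1)/(2\gamma)\le-(y-1)^2/3,
\]
so $C\nu(\hat H)\to0$ by \eqref{eq:logC}.

Consider the factor that one population contributes to $e^{v^2Q_T}$, and let $t_1<\dots<t_j$ be the times below $T$ at which its $y$ exceeds $1+\tau$. The factor is at most $\prod_i(HH_i)^{1/2}(U_{t_i,c})$, where $H_i=H$ if $i<j$ and $t_{i+1}=t_i+1$, and $H_i=\hat H$ otherwise. For fixed times, the Markov property bounds the expectation of this product by $\nu(\hat H)\prod_{i<j}n_{t_{i+1}-t_i}$. Here $n_1=N_r(H)$ and, for $l\ge2$,
\[
n_l=\|\hat H^{1/2}P^l\hat H^{1/2}\|\le\nu(\hat H)+r^{l-2}N_{r^2}(\hat H),
\]
because $P^l\le\Pi+r^{l-2}P^2$, where $\Pi$ is the projection on constants. Put $\eta=2\nu(\hat H)$. For large $C$,
\[
\sum_{l\ge1}e^{-\eta l}n_l\le\tfrac12+N_r(H)+N_{r^2}(\hat H)/\lambda\le1 .
\]
Summing over $j$, $t_1$ and the gaps, and using independence of the populations, we obtain
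\[
\E e^{v^2Q_T}\le\big(1+T^2\nu(\hat H)e^{\eta T}\big)^C=e^{C\eta T+o(T)},\qquad\mbox{where }C\eta\to0\mbox{ as }C\to\infty.
\]

\emph{Step 2: conditioning.} By \eqref{eq:sandwich}, $\PP(S_T\ge xvT)\ge\exp\{-2(x-1)v^2T+o(T)\}$. Once $C\eta<\tau v^2$, Markov's inequality shows that $Q_T\le(2(x-1)+\tau)T$ with conditional probability tending to one. Let $f_t$ and $f_t'$ be the largest and second largest of the $y_{t,c}$. Then
\[
\sum_c(y_{t,c}-1-\tau)^+\ge(f_t-1)+(1-f_t)^++(f_t'-1)^+-2\tau .
\]
Together with the bound on $Q_T$ and the condition $\sum_{t<T}f_t\ge xT$, this gives
\begin{equation}\label{eq:rare}
2\sum_{t<T}\big((1-f_t)^++(f_t'-1)^+\big)+B_T/8\le5\tau T,\qquad x\le\frac1T\sum_{t<T}f_t\le x+3\tau .
\end{equation}

\emph{Step 3: counting.} Call $t<T$ exceptional if one of the following holds:
\begin{itemize}
\item[(i)] $f_t<1-\varepsilon$ or $f_t'>1+\varepsilon$;
\item[(ii)] $f_t>1+\varepsilon$ and $|f_t-2|>\varepsilon$;
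\item[(iii)] $y_{t,c}\ge7/4$ and $y_{t+1,c}\le1+\varepsilon$ for some $c$.
\end{itemize}
Use \eqref{eq:rare} with $\tau=\varepsilon^3$ for (i) and (ii), and with $\tau=\varepsilon$ for (iii). There are $O(\varepsilon T)$ exceptional times, with an absolute implied constant.

Suppose that $t+k<T$ and that none of $t,\dots,t+k$ is exceptional. If $f_t\le1+\varepsilon$, then $t$ is ordinary. Otherwise the leader $c$ has $|y_{t,c}-2|\le\varepsilon$, so $y_{t+1,c}>1+\varepsilon\ge f'_{t+1}$ and $c$ leads again at time $t+1$. By induction $t$ is a runaway time.

For large $T$, only $O(k\varepsilon T)$ times are thus neither ordinary nor runaway. They contribute $O(k\varepsilon T)$ to $\sum_tf_t$, by \eqref{eq:rare} and the inequality $|f|\le3+(1-f)^++g(f)\one_{f>3}$. The two fractions $p_1$ and $p_2$ therefore satisfy $p_1+p_2=1+O(k\varepsilon)$ and $p_1+2p_2=x+O(k\varepsilon)$. This proves the claim for small $\varepsilon$.
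\end{proof}

\section{Consequences for the Fitted Mortality Model}\label{sec:fit}

The specification that \citet{KV} select for mortality data has a common $\lambda$ close to $0.02$ and a common negative $\zeta$. Proposition \ref{prop:main} carries over to it with a small loss.

Let $-1<\zeta<0$ and $0<\lambda\le1+\zeta$, so that $\phi_1=1+\zeta-\lambda$ and $\phi_2=-\zeta$ are non-negative. In this section $r\in(0,1)$ is the positive root of $r^2=\phi_1r+\phi_2$, and
\[
\gamma=\frac{\lambda(1+\zeta)}{(1-\zeta)(2+2\zeta-\lambda)},\qquad\chi=\gamma\,\frac{1+r}{1-r}.
\]
We compute $\Lambda_0$ and $s$ with this $\gamma$, and with $\mu_c$ and $\sigma_c$ divided by $1-\zeta$.

\begin{proposition}\label{prop:ar}
Suppose that $r\ge1/3$ and that all $\rho_c\ge0$. For $\theta>0$, any fixed starting values and any $c$, all limit points of $T^{-1}\log\E\exp\{\theta(\kappa_{0,c}-\kappa_{T,c})\}$ lie between $\Lambda_0(\theta)$ and $\chi^{-1}\Lambda_0(\chi\theta)+8s\theta$.
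\end{proposition}

\begin{proof}
Let $Y$ be the stationary solution of
\[
Y_{t+1,c}=\phi_1Y_{t,c}+\phi_2Y_{t-1,c}-\frac{\lambda}{1-\zeta}(\mu_c+\sigma_cZ_{t+1,c}),
\]
and define $F_t$ and $S_T$ from $Y$ as before. Let $D$ be the stationary solution of $D_{t+1}=\zeta D_t+(1-\zeta)F_t$, and let $A_t-A_{t-1}=D_t$ with $A_0=0$. Then $\kappa_{t,c}=-A_t-(1-\zeta)Y_{t,c}/\lambda$ solves \eqref{eq:model}, and $A_T=S_T-\zeta(D_T-D_0)/(1-\zeta)$. The recursion \eqref{eq:model} is again non-expansive, because $\phi_1$, $\phi_2$ and $\lambda$ are non-negative and sum to one. So $\kappa_{0,c}-\kappa_{T,c}-S_T$ has bounded exponential moments of all orders. By H\"older's inequality and the continuity of both bounds in $\theta$, it suffices to treat $S_T$.

The lower bound is proved as in Proposition \ref{prop:main}, since a constant shift of the noise now acts on $Y$ with the additional factor $1/(1-\zeta)$ in the long run.

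By the Yule--Walker equations, $Y_{t,c}$ has variance $\gamma\sigma_c^2/(1-\zeta)^2$, and its autocorrelations satisfy $\varrho_1=\phi_1/(1-\phi_2)$ and $\varrho_{l+1}=\phi_1\varrho_l+\phi_2\varrho_{l-1}$. As $\phi_1=r-\phi_2/r\le r(1-\phi_2)$, induction gives $\varrho_l\le r^l$. Let $Y'$ be the process \eqref{eq:Y} for the model with $\zeta=0$, reversion parameter $1-r$, drifts $\mu_c/(1-\zeta)$ and volatilities $\sqrt\chi\,\sigma_c/(1-\zeta)$. The vectors $Y_t$ and $Y'_t$ have the same law. Since all $\rho_c\ge0$, every covariance between different times is at least as large for $Y'$ as for $Y$.

In $e^{\theta S_T}$, replace each maximum by $q^{-1}\log\sum_ce^{qY_{t,c}}$. Mixed second derivatives of the resulting function with respect to variables at different times are non-negative. Gaussian interpolation \citep{Kahane} writes the difference of its expectations under $Y'$ and $Y$ as an integral of these derivatives multiplied by the differences of the covariances. So the expectation is larger under $Y'$. Let $q\to\infty$ and apply Proposition \ref{prop:main} to $Y'$, for which $s$ is unchanged and $\Lambda_0(\theta)$ becomes $\chi^{-1}\Lambda_0(\chi\theta)$.
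\end{proof}

By Markov's inequality the tail exponent is at least $\chi^{-1}I_0(x-8s)$. Table \ref{tab:chi} shows that $\chi$ is at most about $1.01$ for the published estimates. Only the averages of the loadings $\rho_c$ were published, and these are positive.

\begin{table}[h]
\centering
\caption{The factor $\chi$ for the estimates of \citet{KV}.}\label{tab:chi}
\medskip
\begin{tabular}{lcccc}
Data set&$\lambda$&$\zeta$&$r$&$\chi$\\
Females, 1921--2011&0.0191&$-0.2895$&0.9852&1.0095\\
Males, 1921--2011&0.0185&$-0.1804$&0.9844&1.0059\\
Females, 1951--2011&0.0177&$-0.3394$&0.9868&1.0103\\
Males, 1951--2011&0.0167&$-0.3219$&0.9874&1.0092
\end{tabular}
\end{table}

With 14 or 20 countries the shift $8s$ exceeds the drift that imitation generates, so the upper bound is coarse for these data sets. The lower bound $\Lambda_0$ has no error term, and applies to them as it stands.

\section{Conclusions and Further Research}\label{sec:end}

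In a large group of identical independent populations, minimum reversion removes almost all of the variance of the common trend and makes a lasting slowdown extremely unlikely. It does not offer the same protection against a lasting acceleration, because one population can always run ahead and be followed. For $\lambda\le2/3$, that scenario and a persistent common shock account for the whole upper tail, up to an error that does not grow with the group.

We have not treated population-specific reversion parameters, for which the representation \eqref{eq:Y} is lost, or positive $\zeta$, for which followers can overshoot the leader. The constant $8$ has not been optimized. Proposition \ref{prop:paths} shows that the spells of a runaway leader become arbitrarily long as $C$ grows, and it would be of interest to determine how fast they grow.

\end{document}
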